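# Minimax Online k-Means via Variable-Size Cluster Configurations Under Adversarial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means, a learner commits to a set of centers, receives an adversarial point of the unit ball in $\mathbb R^d$, and pays its squared distance to the nearest center. Known regret bounds are of order $\sqrt{kT}$ up to logarithms, and the correct dependence on $k$ has been open. We prove that in every fixed dimension the minimax regret is $\Theta(k^{1/2-2/d}\sqrt T)$ for $T\ge k\ge3$, with no logarithmic factor. More generally, if the learner holds $k+m$ centers and competes with the best $k$, the minimax regret has order
$$
(k+m)^{-2/d}\min\{T,\ \sqrt{kT},\ k+k^2/m\}.
$$
One spare center therefore makes the regret bounded in $T$. The learner draws a configuration from a multiscale Gibbs quasi-posterior. Randomly born centers cancel the second-order cost of the posterior update, and a mean-preserving death move restores the center budget when necessary. On the line, a quadratic regularizer replaces the Gibbs weights.

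## 1 Introduction

Online $k$-means asks how well a stream can be quantized when each codebook must be chosen before the next point arrives. Dasgupta (2008) formulated the game. Li et al. (2018) and Cohen-Addad et al. (2021) showed that exponential weights achieve regret $\tilde O(\sqrt T)$.

Their bounds increase with $k$, because a larger configuration has more parameters. However, a larger configuration also has smaller cells and smaller losses. The construction of Bartlett et al. (1998) gives only the lower bound $\Omega(k^{1/2-2/d}\sqrt T)$, which decreases with $k$ when $d\le3$. In the plane, the known bounds leave the regret anywhere between $\sqrt{T/k}$ and $\sqrt{kT\log T}$.

We close this gap starting from the approach of Mahla, Chanda and Ramakrishnan (2026) to distributional prediction. They keep a Gibbs law on center configurations of variable size and analyze it through localized comparators. They also note that a bounded change in the score changes the posterior density by a bounded factor, and use this to control corrupted observations.

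We apply that comparison to the *next* observation. If the next posterior is close to the current one, a current draw with a few added centers performs as well as a draw from the next posterior. Birth and death moves, which serve as sampler steps in their work, become part of the prediction rule.

**Contributions.**

- We determine the minimax regret of adversarial online $k$-means up to a constant factor in every fixed dimension.
- We determine the whole tradeoff between regret and spare centers. With $1\le m\le k$ spare centers, the regret stops growing at order $k^{2-2/d}/m$.
- We show that $b$ surplus centers can be removed at an expected cost of $O(bk^{-1-2/d})$ at every point of the ball.

The Gibbs clustering posterior is due to Li et al. (2018), and the lower bound adapts Bartlett et al. (1998). The main new content is the upper bound.

## 2 Related Work

**Regret for online clustering.** With a tuned temperature, the bound of Li et al. (2018) has order $\sqrt{kT\log T}$ in fixed dimension. Their minimax theorem concerns a different game, in which the learner also pays for each center in each round. Cohen-Addad et al. (2021) prove regret $\tilde O(\sqrt T)$ with polynomial factors in $k$ and $d$. They also show that follow-the-leader has linear regret.

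**Quantizer design from independent samples.** Bartlett et al. (1998) placed the minimax excess risk from $n$ samples between the orders $\sqrt{k^{1-4/d}/n}$ and $\sqrt{dk^{1-2/d}\log n/n}$. The recent preprint *Optimal Rates for Learning $k$-Means* (arXiv:2612.45100) determines that risk in every dimension. Upper bounds for independent samples do not imply bounds for adversarial sequences, and we use none.

**Clustering with additional centers.** Following Meyerson (2001), Liberty et al. (2016) and Bhattacharjee et al. (2023) use more than $k$ centers online. Their guarantees multiply the optimal cost by an approximation factor, and their number of centers can grow with the stream. Here the factor is one and the budget is fixed.

**Chaining, stability and merging.** Hierarchical exponential weights appear in Cesa-Bianchi and Lugosi (1999) and Cesa-Bianchi et al. (2017). Asadi and Abbe (2020) study Gibbs laws with one temperature per level. Bhaskara et al. (2023) show that the better of two draws from a stable learner can have bounded regret, and our treatment of nearby points is a thinned version of their argument. The death move resembles the moment-matching merge of Richardson and Green (1997).

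## 3 Problem Setup and Preliminaries

### 3.1 Sequential Clustering with Spare Centers

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A configuration $\mathbf c$ is a finite nonempty multiset in $\mathbb B$, with loss
$$
\ell(\mathbf c,x)=\operatorname{dist}(x,\mathbf c)^2 .
$$
In round $t$, the learner draws a configuration $\hat{\mathbf c}_t$ with at most $k+m$ centers and then observes $x_t\in\mathbb B$. Define
$$
\operatorname{Reg}_T=\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf c}_t,x_t)-\min_{|\mathbf c|=k}\sum_{t=1}^T\ell(\mathbf c,x_t),
\qquad
V_d(k,m,T)=\inf_{\text{learners}}\ \sup_{x_1,\dots,x_T}\operatorname{Reg}_T .
$$
The standard problem is $m=0$. The learner knows $T$.

Our learners use fresh randomness in each round, and our upper bounds hold for every sequence. They therefore also hold against an adversary who sees the learner's past configurations.

### 3.2 Configuration Space and Prior Structure

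Put
$$
h=3k^{-1/d},\qquad r_j=2^{-j}h\quad(j\in\mathbb Z).
$$
If $r_j<1$, let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\mathbb B$. Otherwise let $\mathcal N_j=\{0\}$. Every point of $\mathbb B$ is within $r_j$ of $\mathcal N_j$, and comparing volumes gives
$$
|\mathcal N_j|\le(3/r_j)^d=k2^{jd}\qquad\text{whenever } r_j\le3. \tag{1}
$$
In particular, $\mathcal N_0$ has at most $k$ points and loss at most $h^2$ everywhere.

Assign to each point of $\mathcal N_{j+1}$ a nearest point of $\mathcal N_j$ as its parent. Fix $J\ge1$ with $4Tr_J\le h^2$. Let $j_0$ be the largest $j\le-1$ with $r_j\ge1$.

We arrange configurations in a tree with levels $j_0,\dots,J$:

- The leaves are the $k$-element multisets of $\mathcal N_J$.
- For $j\ge0$, the level-$j$ ancestor of a leaf is the *multiset* of its centers' ancestors in $\mathcal N_j$.
- For $j<0$, it is the *set* of those ancestors.

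Coarse nodes are thus configurations of variable size, and level $j_0$ contains only the root. The prior $\pi(w\mid v)$ is uniform on the children $w$ of each node $v$.

### 3.3 Elementary Facts Used Later

**Branching.** Let $b_j$ be the largest number of children of a level-$j$ node. By a volume comparison, a net point has at most $5^d$ children. There are at most $\binom{2k}{k}\le4^k$ multisets of size $k$ in $\mathcal N_0$. Together with (1), this gives
$$
\log b_j\le
\begin{cases}
dk\log5,& j\ge0,\\
k\log4,& j=-1,\\
k2^{(j+1)d}\log2,& j_0\le j\le-2.
\end{cases} \tag{2}
$$

**Localization.** Each center is within $2r_j$ of its ancestor in $\mathcal N_j$. Leaves with the same level-$j$ ancestor therefore satisfy
$$
|\operatorname{dist}(x,\mathbf c)-\operatorname{dist}(x,\mathbf c')|\le4r_j\qquad\text{for all }x. \tag{3}
$$
Rounding the comparator to a leaf increases its cumulative loss by at most $4Tr_J\le h^2$.

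**Systematic sampling (Madow, 1949).** Let $\nu$ be a compactly supported measure on the line with mass $M$, and let $Q(z)=\min\{y:\nu((-\infty,y])\ge z\}$. Draw $U$ uniformly from $(0,1]$ and output $Q(z)$ for every $z\in(U+\mathbb Z)\cap(0,M]$.

The number of points is $\lfloor M\rfloor$ or $\lceil M\rceil$, with mean $M$. An interval $I$ is hit with probability $\min\{1,\nu(I)\}$, because $Q^{-1}(I)$ is an interval of length $\nu(I)$. Applied to atoms, this selects items from a list with prescribed inclusion probabilities.

## 4 Quasi-Bayesian Clustering Algorithms

### 4.1 Multiscale Quasi-Posterior

Fix inverse temperatures $\eta_j>0$. Let $\rho(w\mid v)$ be positive transition probabilities on the tree, and write $\rho$ also for the induced law on leaves. Extend a function $F$ from the leaves to all nodes by
$$
F^\rho(v)=-\frac1{\eta_j}\log\sum_w\rho(w\mid v)\,e^{-\eta_jF^\rho(w)}\qquad(v\text{ at level }j),
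$$
with $F^\rho=F$ on leaves. Let $M_\rho(F)$ be the value at the root. Define the tilted transitions
$$
\rho^F(w\mid v)=\rho(w\mid v)\,e^{-\eta_j(F^\rho(w)-F^\rho(v))}. \tag{4}
$$
Given score increments $F_t$ and cumulative scores $S_t=F_1+\dots+F_t$, the quasi-posterior in round $t$ is $\rho_t=\pi^{S_{t-1}}$. With equal temperatures this is the ordinary Gibbs law.

### 4.2 Birth Update

Let $d\ge2$, and let $0<\mu\le k$ be a real budget for spare centers. Set
$$
\varepsilon=\frac{\mu}{1000k},\qquad
\eta_j=\frac{\varepsilon\,2^{j/2}}{h^2},\qquad
p_i=\min\{1,\ 256\,\varepsilon\,2^{3i/2}\}\quad(i\ge0). \tag{5}
$$
Let $i_*$ be the first index with $p_i=1$, and put $r_*=2^{i_*}h$.

**Algorithm 1 (Quasi-Bayesian update with births).** In round $t$:

1. Draw $\mathbf c$ and $\mathbf c'$ independently from $\rho_t$.
2. Give each center of $\mathbf c'$ inclusion probability $100\varepsilon$.
3. For every $i\ge0$ with $2^ih<2$, give each point of $\mathcal N_{-i}$ inclusion probability $p_i$.
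4. Select from this combined list by systematic sampling. Play $\mathbf c$ together with the selected points.
5. Observe $x_t$ and set $F_t(\cdot)=\min\{\operatorname{dist}(x_t,\cdot),r_*\}^2$.

Step 2 handles the part of the loss below $h^2$, and step 3 handles the part above it.

### 4.3 Death Update

The following rule reduces $k+b$ centers to at most $k$. If $b=0$, do nothing. If $b>k/8$, play $\mathcal N_0$. Otherwise:

1. Group the centers by their nearest point in $\mathcal N_{-1}$. Form as many disjoint pairs within groups as possible, say $P$ pairs, and write each pair as $z\pm v$.
2. Choose $b$ pairs uniformly at random and replace each by its midpoint $z$.
3. Replace every other pair by $z\pm v/(1-p)$, where $p=b/P$.
4. Project all centers onto $\mathbb B$.

Step 3 spreads the surviving pairs so that, before projection, every center keeps its mean position.

### 4.4 Updates for Large Budgets and for the Line

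**Large budgets.** Suppose $m>30k$, in any dimension. Build the nets with $h=3\lfloor m/2\rfloor^{-1/d}$, so that $|\mathcal N_0|\le m/2$. Replace all negative levels of the tree by a single root at level $-1$. Use
$$
\eta_{-1}=\frac{\log(m/k)}{4h^2},\qquad
\eta_j=\frac{2^{j/2}}{40h^2}\ \ (j\ge0),\qquad
F_t(\cdot)=\min\{\operatorname{dist}(x_t,\cdot),h\}^2 .
$$
Play $\mathcal N_0$ together with $\lceil m/(2k)\rceil$ independent draws from $\rho_t$. This uses at most $k+m$ centers.

**The line.** For $d=1$, the nets in Algorithm 1 would use too many centers. We instead let one uniform supply of births serve all scales. Keep $h=3/k$ and $0<\mu\le k$.

Let $s_j=2^{1-j}$ for $j\ge0$. Let $\chi_j$ be the piecewise linear hat that equals $1$ at $s_j$ and vanishes outside $(s_j/2,2s_j)$. These hats sum to one on $(0,2]$. For $y\in[-1,1]$, define
$$
\phi_j(\mathbf c)(y)=\ell(\mathbf c,y)\,\chi_j(\operatorname{dist}(y,\mathbf c)),\qquad \phi=(\phi_j)_{j\ge0}.
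$$
For a sequence of functions $\varphi=(\varphi_j)$, put
$$
\|\varphi\|^2=\sum_j\|\varphi_j\|_j^2,\qquad
\|\varphi_j\|_j^2=s_j^{-4}\int_{-1}^1\big(\varphi_j^2+s_j^2(\varphi_j')^2\big).
$$
With $\eta=\mu/78$, let $\rho_{t+1}$ attain the following minimum over laws on the leaves:
$$
\Psi_t=\min_\rho\Big\{\sum_{\tau\le t}\mathbb E_\rho\,\ell(\mathbf c,x_\tau)+\frac1{2\eta}\|\mathbb E_\rho\,\phi(\mathbf c)\|^2\Big\}. \tag{6}
$$
In round $t$, play a systematic sample from the following measure, which has mass $k+\mu$:
$$
\nu_t=\mathbb E_{\rho_t}\sum_{c\in\mathbf c}\delta_c+\frac\mu2\operatorname{Leb}|_{[-1,1]} .
$$

## 5 Theoretical Guarantees

### 5.1 Minimax Regret

The first lemma measures what spare centers gain, and the second measures what their removal costs. In both, $h=3k^{-1/d}$. All proofs are in Appendix A.

**Lemma 1 (Births give bounded regret).** *Let $0<\mu\le k$. Use Algorithm 1 if $d\ge2$ and the line update if $d=1$. In round $t$ the learner plays $k+B_t$ centers, where $0\le B_t\le\lceil\mu\rceil$ and $\mathbb EB_t\le\mu$. On every sequence,*
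$$
\operatorname{Reg}_T\le7001\,\frac{d\,h^2k^2}{\mu}.
$$

**Lemma 2 (Cost of deaths).** *The death update maps a configuration $\mathbf c$ of size $k+b$ to a random configuration $\mathbf c^-$ of size at most $k$. For every $x\in\mathbb B$,*
$$
\mathbb E\,\ell(\mathbf c^-,x)\le\ell(\mathbf c,x)+\frac{32\,b\,h^2}{k}.
$$

Composing the two updates gives a $k$-center learner with regret $O(h^2(dk^2/\mu+\mu T/k))$. Optimizing over $\mu$ yields the case $m=0$ of the main theorem.

**Theorem 1 (Minimax regret of online $k$-means).** *There are universal constants $c,C>0$ such that, for all integers $d,T\ge1$, $k\ge3$ and $m\ge0$,*
$$
V_d(k,m,T)\ \ge\ c\,(k+m)^{-2/d}\min\Big\{T,\ \sqrt{kT},\ k+\frac{k^2}m\Big\},
$$
$$
V_d(k,m,T)\ \le\ C\,(k+m)^{-2/d}\min\Big\{T,\ \sqrt{dkT},\ d\Big(k+\frac{k^2}m\Big)\Big\}.
$$
*Here $k^2/0=\infty$. The upper bound also holds for $k=1,2$.*

### 5.2 Regimes and Comparison of Budgets

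For fixed $d$ and $T\ge k\ge3$, Theorem 1 gives the following orders.

| Spare centers | Horizon | Minimax regret |
|---|---|---|
| $m=0$ | all $T\ge k$ | $k^{1/2-2/d}\sqrt T$ |
| $1\le m\le k$ | $T\le k^3/m^2$ | $k^{1/2-2/d}\sqrt T$ |
| $1\le m\le k$ | $T\ge k^3/m^2$ | $k^{2-2/d}/m$ |
| $m\ge k$ | all $T\ge k$ | $k\,m^{-2/d}$ |

The standard game has regret of order $k^{-3/2}\sqrt T$ on the line and $\sqrt{T/k}$ in the plane. In dimension four the order does not depend on $k$.

Bounded regret also gives a fast statistical rate without any margin or quadratic-growth assumption.

**Corollary 1.** *From $n$ independent samples of any law on $\mathbb B$, one can construct a random configuration $\hat{\mathbf c}$ with at most $k+1$ centers such that, for a fresh sample $X$,*
$$
\mathbb E\,\ell(\hat{\mathbf c},X)\le\min_{|\mathbf c|=k}\mathbb E\,\ell(\mathbf c,X)+\frac{2C\,d\,k^{2-2/d}}{n}.
$$

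## 6 Discussion and Conclusion

The $\sqrt T$ growth in online $k$-means comes from the exact center budget. An average of $\mu$ spare centers gives regret of order $h^2k^2/\mu$. Removing them costs order $\mu h^2/k$ per round, and the minimax rate balances the two terms.

Mean preservation is needed for this balance. Simply deleting a center with a neighbor at distance $h$ can raise a distant point's loss by order $h$. The unbiased move cancels this linear term and leaves order $h^2$.

**Limitations.** The dependence on a growing dimension is not settled here. The two bounds in Theorem 1 differ by a factor of order at most $\sqrt d$ when $m=0$, and at most $d$ in general. We make no running-time claim and report no experiments. Cohen-Addad et al. (2021) show that an efficient algorithm with regret $T^{1-\Omega(1)}$ would solve offline $k$-means to small additive error.

Natural next questions are the exact regret against drifting comparators and the corresponding tradeoff for other powers of the distance.

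# Appendix

## A Proofs of the Main Results

### A.1 Proof Organization and Auxiliary Notation

Section A.2 collects properties of the multiscale posterior. Sections A.3 and A.4 prove Lemma 1, and Section A.5 proves Lemma 2. Sections A.6 and A.7 prove the two halves of Theorem 1.

For a function $F$ on the leaves, let $\operatorname{osc}_j(F)$ be the largest difference between its values at two leaves with the same level-$j$ ancestor. Let $\underline F_j(\mathbf c)$ be its minimum over the leaves that share the level-$j$ ancestor of $\mathbf c$. Sums over tree levels exclude the leaf level.

### A.2 Posterior Comparison Lemmas

**Lemma A.1 (Localized comparator).** *For every leaf $\mathbf c$,*
$$
\sum_{t=1}^TM_{\rho_t}(F_t)\le S_T(\mathbf c)+\sum_j\frac{\log b_j}{\eta_j}.
$$

*Proof.* Let $\rho=\pi^S$. Induction from the leaves, using (4), gives $(S+F)^\pi=S^\pi+F^\rho$ at every node. The left side therefore telescopes to $M_\pi(S_T)$.

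Keeping one term of the defining sum gives $S_T^\pi(v)\le S_T^\pi(w)+\eta_j^{-1}\log b_j$ for each child $w$ of a level-$j$ node $v$. Add these inequalities along the path to $\mathbf c$. ∎

**Lemma A.2 (One-step bounds).**

1. *The map $F\mapsto M_\rho(F)$ is concave.*
2. *We have $M_\rho(F)\ge\mathbb E_{\rho^F}F$, and $|\log(\rho^F/\rho)|\le\sum_j\eta_j\operatorname{osc}_j(F)$ on the leaves.*
3. *We have $M_\rho(F)\ge\mathbb E_\rho F-\frac12\sum_j\eta_j\,\mathbb E_\rho(F-\underline F_j)^2$.*

The density bound in part 2 is a multilevel form of the energy-perturbation comparison in Mahla et al. (2026).

*Proof.* Each step of the recursion is concave and nondecreasing in the children's values. This proves part 1. By induction and Jensen's inequality,
$$
\min_{\mathbf c\text{ below }v}F(\mathbf c)\le F^\rho(v)\le\mathbb E_\rho[F\mid v]. \tag{A.1}
$$

For part 2, equation (4) gives
$$
F^\rho(v)=\sum_w\rho^F(w\mid v)F^\rho(w)+\eta_j^{-1}\operatorname{KL}\big(\rho^F(\cdot\mid v)\,\|\,\rho(\cdot\mid v)\big).
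$$
Drop the divergence and iterate to obtain the first claim. By (A.1), $|F^\rho(w)-F^\rho(v)|\le\operatorname{osc}_j(F)$. Multiplying (4) along a path gives the second claim.

For part 3, let $a$ be the minimum of $F$ below $v$, and let $X=F^\rho(w)-a$ with $w\sim\rho(\cdot\mid v)$. By (A.1), $0\le X\le\mathbb E_\rho[F-a\mid w]$. Use $-\log y\ge1-y$, then $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and then Jensen's inequality:
$$
F^\rho(v)\ge a+\mathbb EX-\frac{\eta_j}2\mathbb EX^2
\ge\mathbb E[F^\rho(w)\mid v]-\frac{\eta_j}2\mathbb E_\rho[(F-a)^2\mid v].
$$
Average over $v$ and sum over levels. ∎

For temperatures $\eta_j=\varepsilon h^{-3/2}r_j^{-1/2}$, as in (5), and any $D>0$, we also have
$$
\omega(D):=\sum_{j\in\mathbb Z}\eta_j\min\{D^2,8Dr_j\}\le20\,\varepsilon\,(D/h)^{3/2}. \tag{A.2}
$$
Indeed, split the sum at $r_j=D/8$. Each part is geometric with ratio $2^{-1/2}$ and largest term at most $\sqrt8\,\varepsilon(D/h)^{3/2}$, and $2\sqrt8/(1-2^{-1/2})<20$.

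### A.3 Birth Bound in Dimension at Least Two

We prove Lemma 1 for $d\ge2$.

**Number of centers.** By (1), the inclusion probabilities sum to at most
$$
100\varepsilon k+256\varepsilon k\sum_{i\ge0}2^{(3/2-d)i}\le1000\varepsilon k=\mu .
$$
Systematic sampling gives the claims about $B_t$.

**One round.** Fix $t$, and write $x=x_t$, $\rho=\rho_t$ and $\hat D=\operatorname{dist}(x,\hat{\mathbf c}_t)$. We show that
$$
\mathbb E\hat D^2\le M_\rho(F_t). \tag{A.3}
$$
Define three functions of a leaf $\mathbf c$:
$$
D=\min\{\operatorname{dist}(x,\mathbf c),r_*\},\qquad f=\min\{D,h\}^2,\qquad g=(D^2-h^2)_+ .
$$
Then $F_t=f+g$. Also $\hat D\le D(\mathbf c)$, because either $r_*\ge2$ or all of $\mathcal N_{-i_*}$ is selected.

*The near part.* By (3), $\operatorname{osc}_j(f)\le\min\{h^2,8hr_j\}$. Lemma A.2(2) and (A.2) show that $z=\rho^{2f}/\rho$ takes values in $[e^{-40\varepsilon},e^{40\varepsilon}]$. Since $\varepsilon\le10^{-3}$, this interval has length at most $100\varepsilon$. For independent $\mathbf c,\mathbf c'\sim\rho$,
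$$
\begin{aligned}
\mathbb E_\rho f-\mathbb E_{\rho^{2f}}f
&=-\tfrac12\mathbb E\big[(f(\mathbf c)-f(\mathbf c'))(z(\mathbf c)-z(\mathbf c'))\big]\\
&\le100\varepsilon\,\mathbb E\big(f(\mathbf c)-f(\mathbf c')\big)_+ .
\end{aligned}
$$
Given $\mathbf c$ and $\mathbf c'$, a center of $\mathbf c'$ nearest to $x$ is selected with probability $100\varepsilon$. Since $r_*\ge h$, its selection makes $\min\{\hat D,h\}^2\le\min\{f(\mathbf c),f(\mathbf c')\}$. Hence
$$
\mathbb E\min\{\hat D,h\}^2
\le\mathbb E_\rho f-100\varepsilon\,\mathbb E\big(f(\mathbf c)-f(\mathbf c')\big)_+
\le\mathbb E_{\rho^{2f}}f\le\tfrac12M_\rho(2f). \tag{A.4}
$$

*The far part.* We have $0\le g-\underline g_j\le g$. By (3), we also have $g-\underline g_j\le\min\{D^2,8Dr_j\}$. Multiplying these bounds in Lemma A.2(3) gives
$$
\tfrac12M_\rho(2g)\ge\mathbb E_\rho\big[g\,(1-\omega(D))\big], \tag{A.5}
$$
where $\omega(0)=0$.

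Condition on $\mathbf c$. If $D\le h$, then $g=(\hat D^2-h^2)_+=0$. Otherwise, let $i\ge0$ be the least index with $2^ih\ge D/4$. Either $i=0$ or $2^ih<D/2$. In both cases $2^ih<D\le\min\{r_*,2\}$. So $\mathcal N_{-i}$ is on the candidate list, $i<i_*$, and
$$
p_i=256\varepsilon2^{3i/2}\ge32\varepsilon(D/h)^{3/2}.
$$
If a point of $\mathcal N_{-i}$ nearest to $x$ is selected, then $\hat D\le\max\{h,D/2\}$, and so $(\hat D^2-h^2)_+\le g/4$. By (A.2), $\frac34p_i\ge\omega(D)$. Therefore
$$
\mathbb E\big[(\hat D^2-h^2)_+\mid\mathbf c\big]\le g\big(1-\tfrac34p_i\big)\le g\,(1-\omega(D)).
$$
With (A.5), this gives $\mathbb E(\hat D^2-h^2)_+\le\frac12M_\rho(2g)$. Adding (A.4) and using concavity proves (A.3).

**Summation.** By (2) and (5), for $d\ge2$,
$$
\sum_j\frac{\log b_j}{\eta_j}
\le\frac{kh^2}\varepsilon\Big(\frac{d\log5}{1-2^{-1/2}}+\sqrt2\log4+\log2\sum_{j\le-2}2^{2+3j/2}\Big)
\le\frac{7dkh^2}\varepsilon .
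$$
Since $F_t\le\ell(\cdot,x_t)$, inequality (A.3), Lemma A.1 and rounding of the comparator give
$$
\operatorname{Reg}_T\le7000\,dh^2k^2/\mu+h^2\le7001\,dh^2k^2/\mu. \qquad∎
$$

### A.4 Birth Bound on the Line

We prove Lemma 1 for $d=1$. The claims about $B_t$ hold because $\nu_t$ has mass $k+\mu$.

**Two norm estimates.** The function $u\mapsto u^2\chi_j(u)$ is bounded by $4s_j^2$ and is $4s_j$-Lipschitz. Distance functions are $1$-Lipschitz, and the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus
$$
\|\phi_j(\mathbf c)\|_j^2\le32\operatorname{Leb}\{y\in[-1,1]:s_j/2<\operatorname{dist}(y,\mathbf c)<2s_j\}.
$$
Each $y$ lies in at most two of these sets, so
$$
\|\phi(\mathbf c)\|^2\le128. \tag{A.6}
$$
Next, let $\varphi$ be Lipschitz and let $I\subseteq[-1,1]$ be an interval of length $s_j$ containing $x$. Then
$$
\varphi(x)^2\le s_j^{-1}\int_I\varphi^2+2\int_I|\varphi\varphi'|\le2s_j^3\|\varphi\|_j^2. \tag{A.7}
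$$

**Increase of the potential.** Fix $t$, and write $x=x_t$ and $D=\operatorname{dist}(x,\mathbf c)$. We claim that, for every $u\ge0$,
$$
\Psi_t-\Psi_{t-1}\ge\mathbb E_{\rho_t}\min\{D,u\}^2-26\eta u^3. \tag{A.8}
$$
Put $\Delta=\mathbb E_{\rho_{t+1}}\phi-\mathbb E_{\rho_t}\phi$. First-order optimality of $\rho_t$ in the quadratic problem (6) gives
$$
\Psi_t-\Psi_{t-1}\ge\mathbb E_{\rho_{t+1}}D^2+\frac{\|\Delta\|^2}{2\eta}.
$$
Let $\theta_j=\min\{1,(2u/s_j)^2\}$. Since $\chi_j(D)>0$ implies $s_j<2D$,
$$
\min\{D,u\}^2\le\sum_j\theta_j\,\phi_j(\mathbf c)(x)\le D^2 .
$$
Moreover,
$$
\sum_j\theta_j^2s_j^3=\sum_{s_j\le2u}s_j^3+16u^4\sum_{s_j>2u}s_j^{-1}\le26u^3
$$
for $u>0$, and the left side vanishes for $u=0$. By (A.7) and Cauchy–Schwarz,
$$
\mathbb E_{\rho_{t+1}}D^2
\ge\mathbb E_{\rho_t}\min\{D,u\}^2+\sum_j\theta_j\Delta_j(x)
\ge\mathbb E_{\rho_t}\min\{D,u\}^2-\sqrt{52u^3}\,\|\Delta\| .
$$
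Since $\|\Delta\|^2/(2\eta)-\sqrt{52u^3}\,\|\Delta\|\ge-26\eta u^3$, claim (A.8) follows.

**Loss of the systematic sample.** Let $G(u)=\rho_t(D>u)$. For $0\le u\le2$, the interval $[x-u,x+u]\cap[-1,1]$ has length at least $u$. Its $\nu_t$-mass is therefore at least $1-G(u)+\mu u/2$, so
$$
\mathbb P\big(\operatorname{dist}(x,\hat{\mathbf c}_t)>u\big)\le\big(G(u)-\mu u/2\big)_+ .
$$
The function $G(u)-\mu u/2$ is decreasing, nonnegative at $0$ and negative at $2$. Let $u_0$ be the supremum of the points where it is nonnegative. Then
$$
\mathbb E\,\ell(\hat{\mathbf c}_t,x)\le\int_0^{u_0}2u\big(G(u)-\mu u/2\big)\,du
=\mathbb E_{\rho_t}\min\{D,u_0\}^2-\frac{\mu u_0^3}3 .
$$
As $26\eta=\mu/3$, claim (A.8) bounds this by $\Psi_t-\Psi_{t-1}$.

Sum over $t$ and use $\Psi_0\ge0$. Evaluating (6) at the rounded comparator and applying (A.6) gives
$$
\operatorname{Reg}_T\le64/\eta+h^2=4992/\mu+h^2 .
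$$
Since $h^2k^2=9$, this implies the stated bound. ∎

### A.5 Death Bound

We prove Lemma 2. The case $b=0$ is trivial. If $b>k/8$, the loss of $\mathcal N_0$ is at most $h^2\le8bh^2/k$.

Suppose $1\le b\le k/8$. Then $|\mathcal N_{-1}|\le\max\{1,k2^{-d}\}\le k/2$. At most one center in each group is unpaired, so $P\ge k/4$ and $p\le4b/k\le1/2$. Two centers in one group are within $4h$ of each other, so every pair has $\|v\|\le2h$. Exactly $b$ pairs are merged, which leaves $k$ centers.

Let $a$ be a center of $\mathbf c$ nearest to $x$. If $a$ is unpaired, it survives and the loss does not increase. Otherwise write $a=z+v$. Its image before projection is
$$
a'=z+\frac{\xi\,v}{1-p},\qquad \xi\sim\operatorname{Bernoulli}(1-p).
$$
Since $\mathbb Ea'=a$,
$$
\mathbb E\|x-a'\|^2=\|x-a\|^2+\frac p{1-p}\|v\|^2\le\ell(\mathbf c,x)+\frac{32bh^2}k .
$$
Projection onto $\mathbb B$ does not increase the distance to $x$. ∎

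### A.6 Proof of the Upper Bound

**Budgets $m\le30k$.** Here $h^2=9k^{-2/d}\le9\cdot31^2(k+m)^{-2/d}$. It suffices to attain each of the three terms separately.

- Playing $\mathcal N_0$ gives regret at most $h^2T$. This is at most $h^2\sqrt{dkT}$ when $T\le dk$.
- If $T>dk$, apply Lemma 1 with $\mu=k\sqrt{dk/T}$ and follow each round's draw by the death update. This uses at most $k$ centers, and Lemma 2 gives
$$
\operatorname{Reg}_T\le7001\frac{dh^2k^2}\mu+\frac{32\mu h^2T}k=7033\,h^2\sqrt{dkT}.
$$
- If $m\ge1$, apply Lemma 1 with $\mu=\min\{m,k\}$. This respects the budget and has regret at most $7001\,dh^2(k+k^2/m)$.

**Budgets $m>30k$.** Use the large-budget update of Section 4.4, for which $h^2\le81(k+m)^{-2/d}$. Fix $t$, and write $\rho=\rho_t$, $F=F_t$ and $n=\lceil m/(2k)\rceil$. By (3) and (A.2) with $\varepsilon=1/40$,
$$
\sum_j\eta_j\operatorname{osc}_j(F)\le\tfrac14\log(m/k)+\tfrac12 .
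$$
By Lemma A.2(2), any two values of $\rho^F/\rho$ have ratio at most $e\sqrt{m/k}\le n$. For any $u$, put $q=\rho(F\le u)$. Bernoulli's inequality gives
$$
\rho^F(F>u)\ge\frac{1-q}{1+(n-1)q}\ge(1-q)^n .
$$
The right side is the probability that all $n$ draws have $F>u$. Since $\mathcal N_0$ is also played, integration over $u$ gives
$$
\mathbb E\,\ell(\hat{\mathbf c}_t,x_t)\le\mathbb E_{\rho^F}F\le M_\rho(F).
$$
The root has at most $\binom{\lfloor m/2\rfloor+k}{k}\le(m/k)^{2k}$ children. Lemma A.1 and the first case of (2) now give
$$
\operatorname{Reg}_T\le8kh^2+220\,dkh^2+h^2\le229\,dkh^2 .
$$
The regret is also at most $h^2T$, and $\min\{T,dk\}\le\sqrt{dkT}$. This proves the upper bound. ∎

*Proof of Corollary 1.* Run the learner with $m=1$ on the sample, and output its configuration from a uniformly random round. Each $x_t$ is independent of $\hat{\mathbf c}_t$. The expected optimal sample cost is at most $n\min_{|\mathbf c|=k}\mathbb E\,\ell(\mathbf c,X)$. Divide the regret bound by $n$. ∎

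### A.7 Proof of the Lower Bound

The value $V_d(k,m,T)$ is nondecreasing in $T$. Indeed, appending copies of an optimal center to a sequence leaves the optimal cost unchanged and cannot reduce the learner's loss.

**Unseen points.** Draw $\min\{T,k\}$ points independently and uniformly from $\mathbb B$. The comparator has zero loss. Balls of radius $(2(k+m))^{-1/d}$ around the learner's centers cover at most half of $\mathbb B$. Hence
$$
V_d(k,m,T)\ge\tfrac18(k+m)^{-2/d}\min\{T,k\}. \tag{A.9}
$$

**Tied allocations.** We use the paired points of Bartlett et al. (1998). Put
$$
q=\lfloor k/3\rfloor,\qquad n=k-q,\qquad a=k^{-1/d}/8 .
$$
For $k\ge3$ we have $q\ge k/5$, $2q\le n$ and $2k/3\le n\le k$.

A maximal $4a$-separated subset of $\frac12\mathbb B$ has at least $(8a)^{-d}=k$ points. Choose $n$ of them, $z_1,\dots,z_n$, and a unit vector $e$. Let $\tau\ge k$, and draw $\tau$ observations independently and uniformly from the $2n$ points $z_i\pm ae/2$.

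Suppose a configuration has $n_i$ centers in the open ball of radius $2a$ around $z_i$. Its average loss on the $i$-th pair is at least $(2-n_i)a^2/4$. To see this, note that one center serving both points has average loss at least $a^2/4$, while a point served from outside the ball has loss at least $9a^2/4$.

These balls are disjoint, so $\sum_in_i\le k+m$. The learner's expected total loss is therefore at least
$$
\frac{a^2}4\cdot\frac{n-q-m}{n}\,\tau .
$$

Let $N_i$ count the observations from pair $i$. For each $l\le q$, the comparator places centers at both points of the more frequent of pairs $2l-1$ and $2l$. It places one center at the midpoint of every other pair. This uses $n+q=k$ centers.

The difference $X=N_1-N_2$ has $\mathbb EX^2=v:=2\tau/n\ge1$ and $\mathbb EX^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt v/2$, so $\mathbb E\max\{N_1,N_2\}\ge\tau/n+\sqrt v/4$. The comparator's expected loss is thus at most
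$$
\frac{a^2}4\Big(\tau-\frac{q\tau}n-\frac{q\sqrt v}4\Big).
$$
Subtracting gives
$$
V_d(k,m,\tau)\ge\frac{a^2}4\Big(\frac{\sqrt{k\tau}}{15}-\frac{3m\tau}{2k}\Big)\ge\frac{a^2}{120}\sqrt{k\tau}
\qquad\text{for }k\le\tau\le\frac{k^3}{(45m)^2}. \tag{A.10}
$$

**Combination.** Take $\tau=\min\{T,\lfloor k^3/(45m)^2\rfloor\}$, with $\tau=T$ when $m=0$.

If $\tau\ge k$, then $m\le k/45$ and $\sqrt{k\tau}\ge\min\{\sqrt{kT},k^2/(64m)\}$. Since $k+k^2/m\le2k^2/m$, inequality (A.10) gives the claimed bound.

If $\tau<k$, then $T<k$ or $m>k/45$. In either case $\min\{T,k+k^2/m\}\le46\min\{T,k\}$, and (A.9) gives the claimed bound. This completes the proof of Theorem 1. ∎
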